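# A Short Proof of the Link Between Discriminability and Intraclass Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminability is a nonparametric measure of data repeatability. Wang, Bridgeford, Wang, Vogelstein and Caffo showed that, under a univariate Gaussian random effect model, it is an explicit increasing function of the intraclass correlation coefficient (ICC). For multivariate measurements, they bounded its F approximation by two increasing functions of the image intraclass correlation coefficient (I2C2). We give short, self-contained proofs of both parts. The univariate formula follows from one correlation and one uniformly distributed angle. The multivariate bounds follow from summing a quadratic form over two orthonormal families, with no eigenvalue monotonicity theorem. This argument also lowers the constant $4/3$ in the upper bound to $2/\sqrt3$, which is optimal.

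## 1 Introduction

*Discriminability* is the probability that a measurement lies closer to a replicate from the same subject than to a measurement from another subject [2]. Its definition needs only a distance, so it applies equally to scalars, images and graphs. Classical repeatability measures, such as ICC and its multivariate extension I2C2 [9], instead report the share of variance that is due to subjects. Comparing studies therefore calls for a translation between the two scales.

Wang et al. [11] supplied this translation for Gaussian random effect models. In one dimension, they write down the joint law of a within-subject and a between-subject difference, and state the resulting probability without displaying its evaluation. In higher dimensions, they study the eigenvalues of a nonsymmetric block matrix. That argument draws on the distribution theory of indefinite quadratic forms [7], Sylvester's law of inertia, and two limiting applications of a monotonicity theorem of Lieb and Siedentop [6]. We know of no later proof of either part.

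In this note, we place the origin at the measurement from the *other* subject. In one dimension, comparing the two distances then amounts to asking whether a single ratio exceeds $1/2$. In higher dimensions, the same comparison is the sign of an inner product, from which the eigenvalue bounds can be read.

The ingredients are classical. The Cauchy law for a ratio of centered normal variables (see [3]) is a close relative of Sheppard's quadrant formula [8]. Reducing a comparison of Gaussian distances to the sign of a product is familiar from the duo-trio test [10], and was recently used by Bleakley and Ramdas [1] for classes with fixed means. Our noise coordinates are Helmert's contrasts. Bounding an eigenvalue sum with orthonormal test vectors is an idea of Fan [4], and we prove the instance that we need.

## 2 Review of the Model and Existing Results

### 2.1 Repeatability Measures

Measurement $t$ of subject $i$ is the $l$-dimensional vector

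$$
x_{it}=\mu+\mu_i+e_{it},\qquad \mu_i\sim N_l(0,\Sigma_\mu),\quad e_{it}\sim N_l(0,\Sigma),
$$

where all random terms are independent, $\Sigma$ is positive definite, and $\Sigma_\mu$ is positive semidefinite. I2C2 is

$$
\lambda=\frac{\operatorname{tr}\Sigma_\mu}{\operatorname{tr}\Sigma_\mu+\operatorname{tr}\Sigma}\in[0,1).
$$

When $l=1$, we write the variances as $\sigma_\mu^2$ and $\sigma^2$, and $\lambda$ is the ICC. For $i\ne i'$ and $t\ne t'$, discriminability under the Euclidean distance is

$$
D=\mathbb P(Z<0),\qquad Z=\|x_{it}-x_{it'}\|^2-\|x_{it}-x_{i't''}\|^2 .
$$

### 2.2 The Link Between the Measures

The multivariate result is stated in terms of

$$
H=\begin{pmatrix}2\Sigma&-\Sigma\\ \Sigma&-2\Sigma-2\Sigma_\mu\end{pmatrix}.
$$

Let $V_1$ be the sum of the positive eigenvalues of $H$, and $W_1$ the sum of their squares. Define $V_2$ and $W_2$ likewise from the absolute values of the negative eigenvalues, and put $h_j=V_j^2/W_j$. The moment-matching approximation to $D$ used in [11] is

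$$
D_F=F_{h_1,h_2}(V_2/V_1),
$$

where $F_{h,k}$ is the distribution function of the F law with $h$ and $k$ degrees of freedom.

**Theorem** (Wang et al. [11])**.**

*(a) If $l=1$, then*

$$
D=\frac12+\frac1\pi\arctan\kappa(\lambda),\qquad \kappa(\lambda)=\frac{\lambda}{\sqrt{(1-\lambda)(3+\lambda)}} .
$$

*(b) For every $l$, with $c=4/3$,*

$$
F_{h_1,h_2}\Big(1+\frac{\lambda}{1-\lambda}\Big)\le D_F\le F_{h_1,h_2}\Big(1+\frac{c\lambda}{1-\lambda}\Big).
$$

We prove (a) as stated, and (b) with the smaller constant $c=2/\sqrt3$.

## 3 Discriminability as a Midpoint Comparison

Take $x_{i't''}$ as the origin, so that the two replicates of subject $i$ become

$$
B=x_{it}-x_{i't''},\qquad C=x_{it'}-x_{i't''} .
$$

These are centered and jointly normal, with

$$
\operatorname{var}B=\operatorname{var}C=2\Sigma_\mu+2\Sigma,\qquad \operatorname{cov}(B,C)=2\Sigma_\mu+\Sigma. \tag{1}
$$

In these coordinates,

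$$
Z=\|B-C\|^2-\|B\|^2=-\,C\cdot(2B-C). \tag{2}
$$

### 3.1 Relation with ICC

Let $l=1$. By (2), $Z<0$ exactly when $B$ lies beyond the midpoint of $0$ and $C$, that is, when $B/C>1/2$. By (1), $B$ and $C$ have equal variances and correlation $\rho=(1+\lambda)/2$. Hence

$$
B=\rho\,C+\sqrt{1-\rho^2}\;C', \tag{3}
$$

where $C'$ is an independent copy of $C$. The law of $(C,C')$ is rotation invariant, so $\arctan(C'/C)$ is uniform on $(-\pi/2,\pi/2)$. Therefore

$$
D=\mathbb P\Big(\rho+\sqrt{1-\rho^2}\,\frac{C'}{C}>\frac12\Big)
=\frac12+\frac1\pi\arctan\frac{\rho-1/2}{\sqrt{1-\rho^2}} .
$$

Since $\rho-\tfrac12=\lambda/2$ and $1-\rho^2=(1-\lambda)(3+\lambda)/4$, this proves (a). ∎

As $\rho$ grows, the numerator of the last fraction increases and its denominator decreases. Thus *discriminability is a strictly increasing function of ICC*.

### 3.2 Relation with I2C2

For general $l$, only $V_1$ has to be estimated, because $V_2-V_1=-\operatorname{tr}H=2\operatorname{tr}\Sigma_\mu$. Dropping the term $-\|B\|^2$ from $Z$ bounds $V_1$ above, and evaluating $Z$ along $l$ pure noise directions bounds it below. The result (Lemma 1, Appendix A) is

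$$
\sqrt3\,\operatorname{tr}\Sigma\le V_1\le 2\operatorname{tr}\Sigma .
$$

Since $\operatorname{tr}\Sigma_\mu/\operatorname{tr}\Sigma=\lambda/(1-\lambda)$, it follows that

$$
1+\frac{\lambda}{1-\lambda}\;\le\;\frac{V_2}{V_1}=1+\frac{2\operatorname{tr}\Sigma_\mu}{V_1}\;\le\;1+\frac{2}{\sqrt3}\,\frac{\lambda}{1-\lambda}. \tag{4}
$$

Applying the increasing function $F_{h_1,h_2}$ proves (b) with $c=2/\sqrt3$. ∎

Neither coefficient of $\lambda/(1-\lambda)$ can be improved. For $l=1$, the positive eigenvalue of $H$ is

$$
V_1=\sqrt{(\sigma^2+\sigma_\mu^2)(3\sigma^2+\sigma_\mu^2)}-\sigma_\mu^2 ,
$$

which tends to $\sqrt3\,\sigma^2$ as $\sigma_\mu^2\to0$ and to $2\sigma^2$ as $\sigma_\mu^2\to\infty$.

For $l=2$, Wang et al. also record a version of (b) that is free of $h_1$ and $h_2$. Appendix B recovers it.

## 4 Discussion

The proofs above differ from the existing ones in three respects.

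1. **Univariate formula.** The standard way to complete the calculation in [11] is to factor a difference of squares, find the correlation of the two factors, apply Sheppard's formula, and convert an arcsine into an arctangent. The event $B/C>1/2$ gives the stated arctangent directly. The saving here is modest, since that route is also short.
2. **Multivariate bounds.** This is the larger saving. The Lieb–Siedentop theorem, the two families of comparison matrices, the Kronecker product positivity checks and the limits are all removed. Two one-line estimates replace them and give the optimal constants.
3. **Two dimensions.** Jensen's inequality replaces the appeal to Ghosh's monotonicity theorems for the F distribution [5].

As in [11], part (b) bounds the approximation $D_F$ rather than $D$, and the bounds are monotone in $\lambda$ when $h_1$ and $h_2$ are held fixed. We make no claim about the approximation error.

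An exact statement is available when $\Sigma_\mu$ is proportional to $\Sigma$, as in the multivariate simulations of [11]. In that case (1) shows that (3) holds for vectors, with the same $\rho$. By (2),

$$
D=\mathbb P\Big(\frac{C\cdot C'}{\|C\|^2}>-\kappa(\lambda)\Big).
$$

The law of this ratio depends only on $\Sigma/\operatorname{tr}\Sigma$. It has a positive density, because the ratio is a nondegenerate normal variable given $C$. For a fixed covariance shape, $D$ itself is therefore strictly increasing in I2C2, as those simulations suggested.

## Appendix A. The Sum of the Positive Eigenvalues

**Lemma 1** (Trace Bounds)**.** *The matrix $H$ has $l$ positive and $l$ negative eigenvalues, and*

$$
\sqrt3\,\operatorname{tr}\Sigma\le V_1\le2\operatorname{tr}\Sigma .
$$

*Proof.* The two factors in (2) are $C=m+u$ and $2B-C=m+w$, where

$$
m=\mu_i-\mu_{i'},\qquad u=e_{it'}-e_{i't''},\qquad w=2e_{it}-e_{it'}-e_{i't''} .
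$$

These three vectors are jointly normal and uncorrelated, with variances $2\Sigma_\mu$, $2\Sigma$ and $6\Sigma$. We may therefore take

$$
m=(2\Sigma_\mu)^{1/2}g_0,\qquad u=(2\Sigma)^{1/2}g_1,\qquad w=(6\Sigma)^{1/2}g_2,
$$

with $g=(g_0,g_1,g_2)$ standard normal in $\mathbb R^{3l}$. Put $A=B-C$, and regard $A$ and $B$ as linear functions of $g$. Then

$$
Z(g)=\|A(g)\|^2-\|B(g)\|^2=-(m+u)\cdot(m+w). \tag{5}
$$

Write $\binom AB=Lg$ and $M=\operatorname{diag}(I_l,-I_l)$. The form $Z$ has the symmetric matrix $L^\top ML$, while (1) gives $H=LL^\top M$. These two products have the same nonzero eigenvalues, with multiplicity. So if $(q_k)$ is an orthonormal eigenbasis of $L^\top ML$, with eigenvalues $\alpha_k$, then

$$
Z(g)=\sum_k\alpha_k\,(q_k\cdot g)^2,\qquad V_1=\sum_{\alpha_k>0}\alpha_k .
$$

For the upper bound, the first expression in (5) gives

$$
V_1=\sum_{\alpha_k>0}Z(q_k)\le\sum_k\|A(q_k)\|^2=\mathbb E\|A(g)\|^2=2\operatorname{tr}\Sigma .
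$$

For the lower bound, the second expression in (5) gives

$$
Z\Big(\tfrac1{\sqrt2}(0,z,\mp z)\Big)=\pm\sqrt3\,z^\top\Sigma z\qquad(z\in\mathbb R^l). \tag{6}
$$

Let $b_1,\dots,b_l$ be the standard basis of $\mathbb R^l$. The vectors $v_j=(0,b_j,-b_j)/\sqrt2$ are orthonormal, so $0\le\sum_j(q_k\cdot v_j)^2\le1$ for each $k$. Hence

$$
\sqrt3\,\operatorname{tr}\Sigma=\sum_jZ(v_j)=\sum_k\alpha_k\sum_j(q_k\cdot v_j)^2\le V_1 .
$$

Finally, (6) shows that $Z$ is positive definite on one $l$-dimensional subspace and negative definite on another. There are thus at least $l$ eigenvalues of each sign, and exactly $l$ because $H$ has order $2l$. ∎

## Appendix B. Bounds in Two Dimensions

**Lemma 2** (Monotonicity in the Degrees of Freedom)**.** *For $x>0$ and $h,k\in(0,2]$, the value $F_{h,k}(x)$ is non-increasing in $h$ and non-decreasing in $k$.*

*Proof.* Let $X_h\sim\chi^2_h/h$ have distribution function $G_h$. For $h\le2$, its density is proportional to the decreasing function $y^{h/2-1}e^{-hy/2}$, so $G_h$ is concave on $(0,\infty)$.

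For $h<h'$, a $\chi^2_h$ variable has the law of a $\chi^2_{h'}$ variable times an independent $\mathrm{Beta}(h/2,(h'-h)/2)$ variable. Thus $X_h$ has the law of $X_{h'}$ times an independent positive factor of mean one. By Jensen's inequality, $\mathbb E\,\varphi(X_h)$ is non-decreasing in $h$ for every bounded concave $\varphi$ on $(0,\infty)$. Both claims now follow from

$$
F_{h,k}(x)=1-\mathbb E\,G_k(X_h/x)=\mathbb E\,G_h(xX_k).\qquad∎
$$

When $l=2$, there are two eigenvalues of each sign, so $1\le h_1,h_2\le2$. Lemma 2 gives $F_{2,1}\le F_{h_1,h_2}\le F_{1,2}$, and (4) then yields

$$
F_{2,1}\Big(1+\frac{\lambda}{1-\lambda}\Big)\le D_F\le F_{1,2}\Big(1+\frac2{\sqrt3}\,\frac{\lambda}{1-\lambda}\Big).
$$

This is the two-dimensional bound of [11], with $2/\sqrt3$ in place of $4/3$.
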